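\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dfc}{def}

\begin{document}

\title[Iterated defect transformations]{Iterated defect transformations of quasi-copulas and alternating sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the defect transformations of bivariate quasi-copulas act when they are iterated. After $k$ applications of the main transformation, or of the opposite one, every rectangle in the unit square has volume at least $-1/(k+3)$. On an $n\times n$ grid, a discrete copula is reached within $n-2$ steps. Dense alternating sign matrices attain both bounds. For each of the four directional transformations, by contrast, the classical bound $-1/3$ remains best possible after any number of steps. We then turn to the procedure that shrinks an imprecise copula to a self-dual one by alternating the main and the opposite transformation. On $n\times n$ alternating sign matrices its worst-case number of rounds has order $n^3$, and on the unit square the worst-case size of its $k$-th round has order $k^{-1/3}$.
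\end{abstract}

\maketitle

\section{Introduction}

In imprecise probability \cite{Walley}, partial knowledge of a distribution is recorded by a lower and an upper bound. For the dependence between two random variables, this leads to the \emph{imprecise copulas} of Montes et al.\ \cite{MMPV}, whose bounds are quasi-copulas. A quasi-copula may give a negative volume to a rectangle. Nelsen et al.\ \cite{NQRU} proved that this volume is at least $-\frac13$, and that only the square $[\frac13,\frac23]^2$ can have volume $-\frac13$.

Dibala et al.\ \cite{DSMK} introduced six \emph{defect transformations}, which correct the value of a quasi-copula at each point by the most negative volume of a rectangle with a corner there. Four of them are directional, and the other two are called the main and the opposite transformation. A correction can create new negative rectangles, so it has to be repeated. Two ways of doing this appear in the literature. If one transformation is applied again and again, the iterates converge to a copula \cite{DSMK}. If the main and the opposite transformation are applied in turn, one obtains nested imprecise copulas, and Omladi\v{c} and Stopar \cite[Prop.~10]{OS} showed that they converge to a \emph{self-dual} imprecise copula.

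Both procedures also act on alternating sign matrices (ASMs), which correspond to discrete quasi-copulas of minimal range \cite{AST}. Ko\v{s}ir and Perrone \cite{KP} found that the main transformation moves along the chain of dense ASMs $F_n^j$ of Brualdi and Schroeder \cite{BS}, one matrix at a time. Ko\v{s}ir, Perrone and Stopar \cite[Thm.~3.3]{KPS} proved that all six transformations map ASMs to ASMs. Since there are finitely many ASMs of a given size, the alternating procedure must then stop. They use this in \cite[Prop.~7.2]{KPS} to obtain self-dual ASM imprecise copulas that do not avoid sure loss.

\smallskip
We ask how long these procedures take. To our knowledge, neither a rate nor a nontrivial bound on the number of steps has been given. Our answers are collected in the following table, where $k\ge0$, $n\ge3$, and steps are measured in the supremum norm. For a single repeated transformation, the size of a step is the absolute value of the most negative volume that is still present. In the last row, a step means one round of both transformations.

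\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
 & largest possible size of & largest possible number of\\
transformation & step $k+1$ on $[0,1]^2$ & steps for an $n\times n$ ASM\\
\hline\hline
main or opposite & $1/(k+3)$ & $n-2$\\
directional & $1/3$ & between $\lfloor (n-1)/2\rfloor$ and $n-2$\\
main and opposite in turn & of order $(k+1)^{-1/3}$ & of order $n^3$
\end{tabular}
\end{center}

\noindent
The extremal quasi-copulas in the middle column depend on $k$. The first row extends the theorem of Nelsen et al., together with its equality case, from $k=0$ to all $k$. Its bounds are attained by dense ASMs. The last row is our main result. A chain of $n\times n$ ASMs has length at most $\binom{n+1}{3}$, so the finiteness argument above gives a cubic bound. We show that this bound is sharp up to a constant factor. Thus, although a round recomputes all values of the quasi-copula, it may on average change only a bounded number of them.

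\smallskip
Section~\ref{sec:prelim} fixes the notation and lists the known results that we use. Section~\ref{sec:ext} contains two lemmas on ASMs. The main and the opposite transformation are treated in Section~\ref{sec:main}, the directional ones in Section~\ref{sec:dir}, and the alternating procedure in Section~\ref{sec:alt}. We end with some open questions.

\section{Preliminaries}\label{sec:prelim}

Let $\D$ be either the grid $L_n=\{0,1,\ldots,n\}$ or the interval $[0,n]$. Following \cite{GQRS}, a \emph{quasi-copula} on $\D^2$ is a function $Q$ that is increasing and $1$-Lipschitz in each variable and satisfies $Q(x,0)=Q(0,x)=0$ and $Q(x,n)=Q(n,x)=x$. Quasi-copulas on $[0,n]^2$ and on $[0,1]^2$ correspond to each other by scaling arguments and values by $n$. Every quasi-copula lies between
\[
W(x,y)=\max\{0,x+y-n\}\qquad\text{and}\qquad M(x,y)=\min\{x,y\}.
\]

We use matrix orientation, so $x$ grows downwards and $y$ grows to the right. A rectangle $R=[x,x']\times[y,y']$ with corners in $\D^2$ has the \emph{main corners} $(x,y)$, $(x',y')$ and the \emph{opposite corners} $(x,y')$, $(x',y)$. Its volume with respect to a function $Q$ is
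\[
V_Q(R)=Q(x,y)+Q(x',y')-Q(x,y')-Q(x',y).
\]
A quasi-copula is a \emph{copula} if all volumes are nonnegative. For a quasi-copula on $L_n^2$, the volumes of the unit cells form an $n\times n$ matrix $A$, and we write $Q=Q(A)$. The function $Q$ is integer valued, or \emph{of minimal range}, exactly when $A$ is an ASM \cite{AST}. This means that in each row and column of $A$ the partial sums are $0$ or $1$ and the total sum is $1$.

It is convenient to express the defect transformations through
\[
T_Q(x,y;u,v)=Q(x,v)+Q(u,y)-Q(u,v).
\]
If $R$ is the rectangle spanned by $(x,y)$ and $(u,v)$, this number equals $Q(x,y)-V_Q(R)$ when $(x,y)$ is a main corner of $R$, and $Q(x,y)+V_Q(R)$ when it is an opposite corner. The four \emph{directional transformations} are
\begin{align*}
Q_{\searrow}(x,y)&=\max_{u\ge x,\,v\ge y}T_Q(x,y;u,v), &
Q_{\nwarrow}(x,y)&=\max_{u\le x,\,v\le y}T_Q(x,y;u,v),\\
Q_{\swarrow}(x,y)&=\min_{u\ge x,\,v\le y}T_Q(x,y;u,v), &
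Q_{\nearrow}(x,y)&=\min_{u\le x,\,v\ge y}T_Q(x,y;u,v).
\end{align*}
The \emph{main} and the \emph{opposite transformation} are $Q_M=\max\{Q_\searrow,Q_\nwarrow\}$ and $Q_O=\min\{Q_\swarrow,Q_\nearrow\}$. Put $\dfc(Q)=-\min_R V_Q(R)\ge0$, where degenerate rectangles are allowed. For each of the six transformations $Q\mapsto Q_*$ we have
\begin{equation}\label{eq:step}
\|Q_*-Q\|_\infty=\dfc(Q).
\end{equation}

\begin{definition}
A pair $(P,Q)$ of quasi-copulas on $\D^2$ is an \emph{imprecise copula} if
\begin{align}
Q(\mathbf a)+P(\mathbf c)&\ge P(\mathbf b)+P(\mathbf d),\label{eq:IC1}\\
Q(\mathbf a)+Q(\mathbf c)&\ge P(\mathbf b)+Q(\mathbf d)\label{eq:IC2}
\end{align}
whenever $\mathbf a,\mathbf c$ are the main corners and $\mathbf b,\mathbf d$ are the opposite corners of a rectangle, each pair taken in either order. It is \emph{self-dual} if $P_M=Q$ and $Q_O=P$.
\end{definition}

The \emph{alternating iteration} started at a quasi-copula $P$ is given by
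\begin{equation}\label{eq:alt}
P_0=P,\qquad Q_k=(P_k)_M,\qquad P_{k+1}=(Q_k)_O .
\end{equation}
We call the passage from $P_k$ to $P_{k+1}$ a \emph{round}. The following facts hold both on the grid and on the full domain.

\begin{theorem}[{\cite[Thm.~4.3]{DSMK}, \cite[Thm.~7 and Prop.~10]{OS}}]\label{thm:known}
Let $P$ be a quasi-copula.
\begin{enumerate}[(a)]
\item Each of the six transformations of $P$ is a quasi-copula.
\item The pair $(P,P_M)$ is an imprecise copula.
\item The sequences \eqref{eq:alt} satisfy $P_0\le P_1\le\cdots\le Q_1\le Q_0$, and $(P_k,Q_k)$ converges to a self-dual imprecise copula.
\end{enumerate}
\end{theorem}

The transformations preserve integrality, so they map ASMs to ASMs \cite[Thm.~3.3]{KPS}. Transposition commutes with the main and with the opposite transformation. The reflection $Q^\sigma(x,y)=x-Q(x,n-y)$ exchanges these two \cite[Lemma~6]{OS}. The symmetries of the square permute the four directional transformations transitively.

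Finally, for $1\le j\le n$, the dense ASM $F_n^j$ is the matrix whose quasi-copula is obtained by truncating $\lfloor (x+y-j+1)/2\rfloor$ from below by $W$ and from above by $M$. In particular, $F_n^1$ is the identity matrix, and $F_n^2$ has the entries $-1$ at the positions $(i,i)$ with $2\le i\le n-1$. By \cite[Thm.~4.8]{KP},
\begin{equation}\label{eq:chain}
Q(F_n^j)_M=Q(F_n^{j-1})\qquad\text{for }2\le j\le n-1.
\end{equation}

\begin{example}
For $n=4$, the main transformation maps
\[
F_4^3=\begin{pmatrix}0&0&1&0\\0&1&-1&1\\1&-1&1&0\\0&1&0&0\end{pmatrix}
\quad\text{to}\quad
F_4^2=\begin{pmatrix}0&1&0&0\\1&-1&1&0\\0&1&-1&1\\0&0&1&0\end{pmatrix}
\]
by adding $1$ to the quasi-copula at $(1,2)$, $(2,1)$, $(2,3)$ and $(3,2)$. One more step gives the identity matrix.
\end{example}

\section{Extensions and embeddings of alternating sign matrices}\label{sec:ext}

Our first lemma transfers examples from the grid to the full domain. Its proof uses the monotonicity idea of \cite[Prop.~5.7]{KPS}. That proposition concerns one particular extension and all points, while here we need all extensions but only grid points.

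\begin{lemma}\label{lem:restrict}
Let $\overline Q$ be a quasi-copula on $[0,n]^2$ whose restriction $Q$ to $L_n^2$ has minimal range. For each of the six transformations, the restriction of $\overline Q_*$ to $L_n^2$ is $Q_*$. The same therefore holds for every composition of these transformations.
\end{lemma}

\begin{proof}
On a unit segment of a grid line, $\overline Q$ increases by $0$ or $1$, so it is linear there with slope $0$ or $1$. Fix $(x,y)\in L_n^2$. For any real $u$, the function $\overline Q(u,\cdot)$ is increasing and $1$-Lipschitz. Hence $v\mapsto\overline Q(x,v)-\overline Q(u,v)$ is monotone between consecutive integers, and so is $v\mapsto T_{\overline Q}(x,y;u,v)$. The same holds in the variable $u$. The extreme values of $T_{\overline Q}(x,y;\cdot,\cdot)$ on each of the four quadrants at $(x,y)$ are thus attained at grid points. The last claim follows because $Q_*$ again has minimal range.
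\end{proof}

The second lemma allows us to ignore boundary conditions when constructing ASMs.

\begin{lemma}\label{lem:frame}
Let $G:L_d^2\to\Z$ have increments $0$ or $1$ in each variable, and let $V=V_G([0,d]^2)$. There is an ASM of size $2d-V$ with the block form
\[
A=\begin{pmatrix}0&*&0\\ *&A_0&*\\0&*&0\end{pmatrix},
\]
in which the starred blocks are nonnegative and $A_0$ has size $d\times d$, such that on the grid points of $A_0$ the function $Q(A)$ equals $G$ plus an integer constant. We call $A_0$ the \emph{core} of $A$.
\end{lemma}

\begin{proof}
Let $A_0$ be the matrix of cell volumes of $G$. For a row $i$, put $e_j=G(i,j)-G(i-1,j)\in\{0,1\}$, so that the entries of the row are $e_j-e_{j-1}$. If $e_0=1$, add a new column on the left with a single $1$ in row $i$. If $e_d=0$, add such a column on the right. The partial sums of the row along the core are now the numbers $e_j$, and its total sum is $1$. This adds $1+e_0-e_d$ columns for each row, and $d-V$ columns in all. Treat the columns of $A_0$ in the same way. The result is an ASM, and on the core $Q(A)$ has the same increments as $G$.
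\end{proof}

An ASM $A$ can be enlarged further by taking its direct sum with an identity matrix. A rectangle with a side on the boundary of the domain has nonnegative volume. Hence the negative rectangles of the direct sum are exactly those of $A$, and this operation commutes with all six transformations.

\section{Dense ASMs are extremal for the main transformation}\label{sec:main}

In this section, $Q^{(0)}=Q$ and $Q^{(k+1)}=(Q^{(k)})_M$. We first show that each step pushes the negative rectangles towards the main diagonal.

\begin{proposition}\label{prop:cone}
Let $Q$ be a quasi-copula on $\D^2$ and let $R=[x,x']\times[y,y']$ satisfy $V_{Q^{(k)}}(R)\le-\delta<0$. Put $s=\delta$ if $\D=[0,n]$, and $s=\lceil\delta\rceil$ if $\D=L_n$. Then
\begin{equation}\label{eq:six}
x,\quad y,\quad n-x',\quad n-y',\quad x'-x,\quad y'-y\quad\text{are all at least }s,
\end{equation}
and
\begin{equation}\label{eq:cone}
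y'-x\le n-(k+2)s,\qquad x'-y\le n-(k+2)s.
\end{equation}
If the first inequality in \eqref{eq:cone} is an equality, then $x$ is an integer multiple of $s$.
\end{proposition}

\begin{proof}
For any quasi-copula $S$ we have
\[
V_S(R)=\bigl(S(x',y')-S(x,y')\bigr)-\bigl(S(x',y)-S(x,y)\bigr).
\]
The first difference is at least $0$ and at least $(x'+y'-n)-x$. The second is at most $x'-x$ and at most $y$. So $-V_S(R)$ is at most each of $x'-x$, $y$ and $n-y'$. Together with the transposed statement this gives \eqref{eq:six}, since on the grid all six numbers are integers.

By transposition it suffices to prove the first inequality in \eqref{eq:cone} and its equality case. We use induction on $k$. For $k=0$, \eqref{eq:six} gives $y'-x\le n-2s$, with equality only if $x=s$.

Let $k\ge1$. By Theorem~\ref{thm:known}(b), the pair $(Q^{(k-1)},Q^{(k)})$ is an imprecise copula. Inequality \eqref{eq:IC2} with $\mathbf b=(x,y')$ yields
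\[
Q^{(k)}(x,y')-Q^{(k-1)}(x,y')\ge -V_{Q^{(k)}}(R)\ge\delta .
\]
Hence $(x,y')$ is a main corner of a rectangle $R'$ with $V_{Q^{(k-1)}}(R')\le-\delta$. The upper right corner of $R'$ is $(x,y'+t)$ or $(x-t,y')$, where $t$ is the length of a side of $R'$. By \eqref{eq:six} we have $t\ge s$. The induction hypothesis for $R'$ gives
\[
y'-x+t\le n-(k+1)s,
\]
and the required inequality follows. If it is an equality, then $t=s$ and equality holds for $R'$. So $x$ or $x-s$ is a multiple of $s$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge0$ and $n\ge3$.
\begin{enumerate}[(a)]
\item For every quasi-copula $Q$ on $[0,1]^2$ and every rectangle $R$,
\[
V_{Q^{(k)}}(R)\ge-\frac1{k+3}.
\]
Equality is possible exactly for the squares $R=\left[\frac{i}{k+3},\frac{i+1}{k+3}\right]^2$ with $i=1,\ldots,k+1$. It holds for all of them if $Q$ is any extension of $Q(F_{k+3}^{k+2})$, scaled to the unit square.
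\item For every quasi-copula $Q$ on $L_n^2$, of minimal range or not, $Q^{(n-2)}$ is a discrete copula. For $Q=Q(F_n^{n-1})$, no earlier iterate is a discrete copula.
\end{enumerate}
The reflected statements hold for the opposite transformation.
\end{theorem}

\begin{proof}
Suppose that $V_{Q^{(k)}}(R)=-\delta<0$. Adding the inequalities \eqref{eq:cone} and using \eqref{eq:six}, we get
\[
2s\le(x'-x)+(y'-y)\le 2n-2(k+2)s,
\]
that is, $(k+3)s\le n$. On the grid $s\ge1$, so $k\le n-3$. This is the bound in (b). On the unit square $n=1$ and $s=\delta$, which is the bound in (a).

If $\delta=1/(k+3)$, then both sides of $R$ have length $\delta$ and both inequalities \eqref{eq:cone} are equalities. Thus $x=y$, and this number is a multiple of $\delta$. By \eqref{eq:six}, $R$ is one of the listed squares.

By \eqref{eq:chain}, applying the main transformation $n-3$ times to $Q(F_n^{n-1})$ gives $Q(F_n^2)$, which is not a copula. This completes (b). Taking $n=k+3$ and using Lemma~\ref{lem:restrict} completes (a).
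\end{proof}

By \eqref{eq:step}, the imprecise copula $(Q^{(k)},Q^{(k+1)})$ on the unit square has width at most $1/(k+3)$. There is no comparable bound on the distance from $Q^{(k)}$ to the limit copula. Indeed, for fixed $k$ and large $n$, the $k$-th iterate of $Q(F_n^{n-1})$ is within $k+1$ of $W$, while its limit is $M$.

\section{Directional transformations need not reduce the defect}\label{sec:dir}

The proof of Proposition~\ref{prop:cone} shows that $\dfc(Q_M)\le\dfc(Q)$. A directional transformation behaves differently. It can amplify an arbitrarily small perturbation of a copula until the defect is as large as possible. By symmetry it is enough to consider $Q\mapsto Q_\searrow$.

\begin{theorem}\label{thm:dir}
For every $k\ge0$ there is a quasi-copula $Q$ on $[0,1]^2$ with $\|Q-W\|_\infty\le 2^{-k}/3$ whose $k$-th iterate under $Q\mapsto Q_\searrow$ gives the volume $-\frac13$ to the square $[\frac13,\frac23]^2$.
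\end{theorem}

\begin{proof}
For $t>0$, put $w(x,y)=\max\{0,\frac43-x-y\}$ and
\[
E_t(x,y)=\min\{t,\ w(x,y),\ 1-x,\ 1-y\},\qquad G_t(x,y)=\max\{0,\ x+y-1+E_t(x,y)\}.
\]
The function $E_t$ is decreasing and $1$-Lipschitz in each variable, and $W\le G_t\le M$. So $G_t$ is a quasi-copula within distance $t$ of $W$. The function $G_{1/3}$ is $0$ at $(\frac13,\frac13)$ and $\frac13$ at the other three corners of $[\frac13,\frac23]^2$. It therefore suffices to prove that
\[
(G_t)_\searrow=G_{2t}\qquad\text{for }0<t\le\tfrac16,
\]
and then to take $Q=G_t$ with $t=2^{-k}/3$.

Let $u\ge x$ and $v\ge y$. If $G_t(x,v)=0$ or $G_t(u,y)=0$, then $T_{G_t}(x,y;u,v)\le0$ by monotonicity. Otherwise,
\[
T_{G_t}(x,y;u,v)\le x+y-1+S,\qquad\text{where } S=E_t(x,v)+E_t(u,y)-E_t(u,v).
\]
Clearly $S\le 2t$. We also have $S\le w(x,y)$. This is immediate if $E_t(x,v)=0$. If $E_t(x,v)>0$, it follows from $E_t(x,v)\le w(x,y)-(v-y)$ and $E_t(u,y)-E_t(u,v)\le v-y$. Since $(G_t)_\searrow\le M$, we conclude that $(G_t)_\searrow\le G_{2t}$.

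For the reverse inequality at $(x,y)$ we may assume that $e=E_{2t}(x,y)$ is positive, since otherwise $G_{2t}(x,y)=W(x,y)$. We have $e\le\min\{1-x,1-y\}$ and $x+y+e\le\frac43\le2-e$. So we can choose
\[
u\in[x+\tfrac e2,\,1-\tfrac e2],\qquad v\in[y+\tfrac e2,\,1-\tfrac e2]\qquad\text{with } u+v=\tfrac43 .
\]
Then $G_t(u,v)=u+v-1$, while $E_t(x,v)\ge e/2$ and $E_t(u,y)\ge e/2$. Hence $T_{G_t}(x,y;u,v)\ge x+y-1+e$. As $(G_t)_\searrow\ge0$, this finishes the proof.
\end{proof}

On a grid, the worst-case number of steps is nevertheless linear.

\begin{proposition}\label{prop:dir}
Let $n\ge3$. Repeated application of one directional transformation turns every quasi-copula on $L_n^2$ into a discrete copula within $n-2$ steps. Some $n\times n$ ASM needs at least $\lfloor(n-1)/2\rfloor$ steps.
\end{proposition}

\begin{proof}
Suppose that the rows $x+2,\ldots,n$ of the matrix of $Q$ are nonnegative. Then $Q_\searrow(u,\cdot)=Q(u,\cdot)$ for $u\ge x+1$, and the maximum defining $Q_\searrow(x,y)$ is attained with $u=x+1$. Hence
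\[
Q_\searrow(x,y)-Q_\searrow(x+1,y)=\max_{v\ge y}\bigl(Q(x,v)-Q(x+1,v)\bigr).
\]
The right-hand side decreases in $y$, so the rows $x+1,\ldots,n$ of the new matrix are nonnegative. The first and the last row are always nonnegative, and the upper bound follows.

For the lower bound, put $a=\lfloor(n-1)/2\rfloor$ and define on $L_a^2$
\[
g_k(x,y)=\tfrac12\bigl(x+y-\max\{x,y,a-k\}\bigr),\qquad G_k=\lfloor g_k\rfloor\qquad(0\le k\le a).
\]
We claim that $(G_k)_\searrow=G_{k+1}$ for $k<a$, where the transformation is computed within $L_a^2$. The function $g_k$ takes values in $\frac12\Z$ and has nonnegative volumes, so $G_k\le(G_k)_\searrow\le\lfloor g_k+\frac12\rfloor$.

If $x,y<a-k$, the upper bound equals $G_{k+1}(x,y)$. It is attained at $(u,v)=(x,y)$ when $g_k(x,y)$ is an integer, and at $(x+1,y+1)$ otherwise. In the remaining case we may assume that $y\ge\max\{x,a-k\}$. Then $G_k(x,v)=\lfloor x/2\rfloor$ for all $v\ge y$, and monotonicity gives $(G_k)_\searrow(x,y)=\lfloor x/2\rfloor=G_{k+1}(x,y)$. This proves the claim. Note that $G_k$ and $G_{k+1}$ differ at $(a-k-1,0)$.

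The $G_0$-volume of $[0,a]^2$ is $0$ or $-1$. So Lemma~\ref{lem:frame} embeds $G_0$ in an ASM of size at most $2a+1\le n$, which we enlarge to size $n$. The rows below the core and the columns to its right are nonnegative, and the transformation therefore leaves them unchanged. Thus at every step the transformation on the core can be computed within the core, and each of the first $a$ steps changes the matrix.
\end{proof}

\section{ASM imprecise copulas may need cubically many rounds}\label{sec:alt}

We now study the alternating iteration \eqref{eq:alt}. For an ASM $A$, start it at $P=Q(A)$ and let $\tau(A)$ be the least $k$ for which $(P_k,Q_k)$ is self-dual. Equivalently, $\tau(A)$ is the least $k$ with $P_{k+1}=P_k$.

\begin{theorem}\label{thm:cubic}
For $n\ge224$, the maximum of $\tau$ over all $n\times n$ ASMs satisfies
\[
\frac12\left\lfloor\frac n{112}\right\rfloor^3\le\max_A\tau(A)\le\binom{n+1}3 .
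\]
\end{theorem}

\begin{theorem}\label{thm:rate}
For every $k\ge0$, the supremum over all initial quasi-copulas $P$ on $[0,1]^2$ satisfies
\[
\frac1{224}\,(k+1)^{-1/3}\le\sup_P\|P_{k+1}-P_k\|_\infty\le\bigl(4(k+1)\bigr)^{-1/3}.
\]
\end{theorem}

A real-valued example shows why the iteration can be slow.

\begin{example}\label{ex:slack}
For small $\eps>0$, consider the discrete copula
\[
C(x,y)=\tfrac{1-4\eps}{2}\bigl(Q(F_4^2)+Q(F_4^3)\bigr)(x,y)+\eps xy
\]
on $L_4^2$. Let $S_t$ be obtained by adding $t$ at $(1,2)$, $(2,1)$, $(2,3)$ and $(3,2)$. For $|t|\le\frac12-2\eps$ this is a quasi-copula, and the central block of its matrix is
\[
\begin{pmatrix}\eps-2t&\eps+2t\\ \eps+2t&\eps-2t\end{pmatrix}.
\]
Hence $(S_{-t})_M=S_{t-\eps}$ and $(S_t)_O=S_{-(t-\eps)}$ whenever $\frac\eps2\le t\le\frac12-2\eps$. Each transformation reduces $|t|$ by at most $\eps$, so the number of rounds can have order $1/\eps$.
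\end{example}

For an ASM of size $n$, the parameter $t$ can have order $n$, but all volumes are integers. We will imitate a volume of order $n^{-2}$ by combining two patterns of periods $m$ and $m+1$, which together produce the number $\frac1m-\frac1{m+1}$. The use of two nearly equal cycle means to slow down an iteration is familiar from mean payoff games; see \cite{ZP}.

\subsection*{The construction}
Fix $m\ge2$ and put
\[
H=12m,\qquad \eps=\frac1m-\frac1{m+1}=\frac1{m(m+1)}.
\]
We label the grid lines of a square, in both directions, by $-r,\ldots,-1,1,\ldots,r$, so that $-1$ and $1$ are neighbors. Each step between neighboring lines will be \emph{light} or \emph{heavy}. The positive labels contain four intervals $J_1<J_2<J_3<J_4$, with $1=\min J_1$ and $r=\max J_4$. These intervals, and two functions $f$ and $h$ with $f(1)=h(1)=0$, are defined by the following list of the steps from $1$ to $r$.

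\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c}
position & number of steps & kind & increment of $f$ & increment of $h$\\
\hline\hline
within $J_1$ & $m$ & light & $1/(m+1)$ & $0$\\
from $J_1$ to $J_2$ & $H$ & heavy & $0$ & $1$\\
within $J_2$ & $m$ & light & $1/(m+1)$ & $0$\\
from $J_2$ to $J_3$ & $1$ & light & $2/(m+1)$ & $0$\\
within $J_3$ & $m-1$ & light & $1/m$ & $0$\\
from $J_3$ to $J_4$ & $H$ & heavy & $0$ & $1$\\
within $J_4$ & $m-1$ & light & $1/m$ & $0$
\end{tabular}
\end{center}

\noindent
The negative side is the mirror image, the functions $f$ and $h$ are odd, and the central step from $-1$ to $1$ is light. The two steps between $\pm J_2$ and $\pm J_3$ are called the \emph{gaps}. There are $4m-1$ light steps on each side of the central step, and $d=4H+8m-1=56m-1$ steps in all. Define
\begin{align*}
\Gamma(x,y)&=\frac{h(x)+h(y)}2+f(x)+f(y)+\frac{\mathbf 1_{\{x,y\ge1\}}}{m+1}+\eps\,\mathbf 1_{\{x,y\ge\min J_3\}},\\
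\Delta(x,y)&=\tfrac12\,\bigl|\,|h(x)|-|h(y)|\,\bigr| .
\end{align*}
Call a point \emph{integral} if $\Gamma-\Delta$ is an integer there. Since $2\Delta$ is integer valued, $\Gamma+\Delta$ is then an integer too. An integral point with $\Delta=0$ is a \emph{pin}. A line $x$ is \emph{inner} if $|x|\le\max J_2$, and \emph{outer} otherwise. We record three properties.

\begin{enumerate}
\item[(G1)] The function $\Gamma$ increases by exactly $\frac12$ across a heavy step, and by an amount in $[0,1]$ across a light step.
\item[(G2)] The central cell has $\Gamma$-volume $\frac1{m+1}$, the cell where the two positive gaps cross has $\Gamma$-volume $\eps$, and all other cells have $\Gamma$-volume $0$.
\item[(G3)] Let $J$ be one of the eight intervals $\pm J_a$. If the line $x$ and the lines of $J$ are all inner or all outer, then there is $y\in J$ such that $(x,y)$ and $(y,x)$ are integral.
\end{enumerate}

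The first two are read off from the definition. For (G3), note that $\frac12(h(x)+h(y))-\Delta(x,y)$ is always an integer. For inner $x,y$, the remaining terms of $\Gamma$ lie in $\frac1{m+1}\Z$. For outer $x,y$, their sum lies in $\frac1m\Z$, because $f(\min J_3)=2$ and $\frac1{m+1}+\eps=\frac1m$. As $y$ runs through $J$, the indicator terms are constant, and $f(y)$ runs through all residues of the corresponding group modulo $\Z$. Finally, $\Gamma$ and $\Delta$ are symmetric.

The function $\Delta$ changes by $\pm\frac12$ across a heavy step and is unchanged across a light step. By (G1), $\lfloor\Gamma-\Delta\rfloor$ has increments $0$ or $1$. Its total volume is at least $-1$, since $\Delta$ vanishes at the four corners and the total $\Gamma$-volume is positive. Lemma~\ref{lem:frame} therefore gives an ASM $A_m$ of size
\[
n\le2d+1<112m .
\]
We keep our labels for the lines of its core. After adding an integer constant to $\Gamma$, we have $Q(A_m)=\lfloor\Gamma-\Delta\rfloor$ on the core.

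Start the iteration \eqref{eq:alt} at $P_0=Q(A_m)$, and define on the core
\[
p_k=\Gamma-P_k,\qquad q_k=Q_k-\Gamma .
\]
By (G1), these functions change by at most $\frac12$ across a heavy step and by at most $1$ across a light step.

\subsection*{Bounds that hold in every round}

\begin{lemma}\label{lem:upper}
For all $k$ we have $p_k,q_k<\Delta+1$ on the core, $p_k,q_k\le\Delta$ at integral points, and $p_k=q_k=0$ at pins.
\end{lemma}

\begin{proof}
The entries of $A_m$ outside the core are nonnegative. So for $(x,y)$ in the core, the maximum defining $Q_0(x,y)$ is attained at a point $(u,v)$ of the core. By (G2) and the triangle inequality,
\[
Q_0(x,y)<T_\Gamma(x,y;u,v)+\Delta(u,v)-\Delta(x,v)-\Delta(u,y)+1\le\Gamma(x,y)+\Delta(x,y)+1 .
\]
Since $Q_0$ is integer valued, Theorem~\ref{thm:known}(c) gives
\[
\lfloor\Gamma-\Delta\rfloor\le P_k\le Q_k\le\lceil\Gamma+\Delta\rceil .
\]
All three claims follow.
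\end{proof}

For $a<b$, let $Z_{ab}$ be the set of points with one coordinate in $\pm J_a$ and the other in $\pm J_b$, with any signs. We have $\Delta=H/2$ on $Z_{12}\cup Z_{34}$ and $\Delta=H$ on $Z_{14}$. The set $Z_{14}$ plays the role of the four points in Example~\ref{ex:slack}.

\begin{lemma}\label{lem:slow}
For all $k$ we have
\[
p_k,q_k\ge H/2\quad\text{on }Z_{12}\cup Z_{34},\qquad\quad p_k,q_k\ge H-(2k+1)\eps\quad\text{on }Z_{14}.
\]
\end{lemma}

\begin{proof}
Let $(a,b)$ be one of the three pairs. Put $e=\eps$ if $(a,b)=(1,4)$, and $e=0$ otherwise. Take $(x,y)\in Z_{ab}$ with $|x|\in J_b$ and $|y|\in J_a$; the transposed case is the same. By (G3) there is $u$ with $|u|\in J_a$ and with the same sign as $x$, such that $(u,y)$ is a pin. There is also $v$ with $|v|\in J_b$ and with either prescribed sign, such that $(x,v)$ is a pin. Then $(u,v)\in Z_{ab}$.

The interval between $x$ and $u$ does not contain the central step, and it contains a gap only if $(a,b)=(1,4)$. By (G2), the rectangle spanned by $(x,y)$ and $(u,v)$ has $\Gamma$-volume at most $e$. Since $|v|>|y|$, one sign of $v$ makes $(x,y)$ a main corner of this rectangle, and the other sign makes it an opposite corner. At the two pins we have $P_k=Q_k=\Gamma$.

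For the first sign, the inequality $Q_k(x,y)\ge T_{P_k}(x,y;u,v)$ gives $q_k(x,y)\ge p_k(u,v)-e$. For the second sign, $P_{k+1}(x,y)\le T_{Q_k}(x,y;u,v)$ gives $p_{k+1}(x,y)\ge q_k(u,v)-e$. Thus
\[
\min_{Z_{ab}}q_k\ge\min_{Z_{ab}}p_k-e,\qquad \min_{Z_{ab}}p_{k+1}\ge\min_{Z_{ab}}q_k-e .
\]
As $p_0\ge\Delta$, the lemma follows by induction.
\end{proof}

So the iteration moves slowly on $Z_{14}$. We must also show that it does not stop early. This is the purpose of $J_2$ and $J_3$, which give control over the lines of $\pm J_1$ and $\pm J_4$ in all rounds.

\begin{lemma}\label{lem:kernel}
For all $k$ the following hold.
\begin{enumerate}[(a)]
\item Let $(a,b)$ be $(1,2)$ or $(4,3)$. If one of $|x|,|y|$ lies in $J_a$ and the other lies between $J_a$ and $J_b$, then $p_k(x,y)\ge\Delta(x,y)$ and $q_k(x,y)\ge\Delta(x,y)$.
\item If $|x|,|y|\in J_1$, then $p_k(x,y)\ge0$ and $q_k(x,y)\ge0$.
\item If $|x|,|y|\in J_4$, then $p_k(x,y)\ge0$ when $xy<0$, and $q_k(x,y)\ge0$ when $xy>0$.
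\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the point is joined to $Z_{12}\cup Z_{34}$ by $H-2\Delta(x,y)$ heavy steps. The claim therefore follows from Lemma~\ref{lem:slow}.

For (b) and (c), let $|x|,|y|\in J_a$, with $(a,b)$ as in (a). By (G3), choose $v$ with $|v|\in J_b$, of either prescribed sign, such that $(x,v)$ is integral. Then choose $u$ with $|u|\in J_b$ and with the same sign as $x$, such that $(u,v)$ is a pin. The rectangle spanned by $(x,y)$ and $(u,v)$ has $\Gamma$-volume $0$. By Lemmas~\ref{lem:upper} and~\ref{lem:slow}, both $p_k$ and $q_k$ vanish at $(u,v)$, are at most $H/2$ at $(x,v)$, and are at least $H/2$ at $(u,y)$.

Recall that $(P_k,Q_k)$ is an imprecise copula. If $(x,y)$ is an opposite corner of the rectangle, then \eqref{eq:IC1} with $\mathbf a=(x,v)$ gives
\[
p_k(x,y)\ge p_k(u,y)-q_k(x,v)\ge0 .
\]
If it is a main corner, then \eqref{eq:IC2} with $\mathbf b=(x,v)$ gives
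\[
q_k(x,y)\ge q_k(u,y)-p_k(x,v)\ge0 .
\]
For $a=1$ we have $|v|>|y|$, so the two signs of $v$ produce both cases. For $a=4$ we have $|u|<|x|$ and $|v|<|y|$, so $(x,y)$ is a main corner exactly when $xy>0$.
\end{proof}

\subsection*{The iteration does not stop early}

\begin{proposition}\label{prop:progress}
If $p_k,q_k\ge H-m$ on $Z_{14}$, then $(P_k,Q_k)$ is not self-dual.
\end{proposition}

\begin{proof}
We drop the index $k$ and suppose that $Q=P_M$ and $P=Q_O$. The quarter turn $\rho(x,y)=(y,-x)$ cyclically permutes the subsets
\[
B_1=(-J_4)\times(-J_1),\quad B_2=(-J_1)\times J_4,\quad B_3=J_4\times J_1,\quad B_4=J_1\times(-J_4)
\]
of $Z_{14}$. Let $c_1$ be the cell formed by the negative gap in $x$ and the positive gap in $y$, and let $c_{i+1}=\rho(c_i)$. Then $c_2$ is the cell of $\Gamma$-volume $\eps$. Put
\[
\mu_1=\max_{B_1}q,\qquad\mu_2=\max_{B_2}p,\qquad\mu_3=\max_{B_3}q,\qquad\mu_4=\max_{B_4}p,\qquad\mu_5=\mu_1 .
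\]
We will prove that
\begin{equation}\label{eq:cycle}
\mu_i\le\mu_{i+1}-V_\Gamma(c_i)\qquad\text{for }i=1,2,3,4 .
\end{equation}
Adding these inequalities gives $0\le-\eps$, a contradiction.

We begin with $i=1$. Let $z=(x,y)\in B_1$. By assumption,
\begin{equation}\label{eq:deep}
q(z)+2p(z)\ge3(H-m)=33m .
\end{equation}
Choose a grid point $(u,v)$ of the whole matrix that attains the maximum in $Q(z)=P_M(z)$.

\smallskip
\emph{Step 1: we have $u\ge x$ and $v\ge y$.} Otherwise $u\le x$ and $v\le y$, and then $Q(z)\le P(x,v)+P(u,y)\le2P(z)$. This means that $q(z)+2p(z)\le\Gamma(z)$. At the upper left corner of the core we have $P_0=0$, because the corner block of $A_m$ is zero, and $|\Gamma-P_0|<1$, because $\Delta=0$. The point $z$ is reached from this corner by $2H$ heavy steps and at most $5m-2$ light steps. By (G1), $\Gamma(z)<H+5m=17m$, contrary to \eqref{eq:deep}.

\smallskip
\emph{Step 2: we may assume that $(u,v)$ lies in the core and that $u\le-1$.} By (G3) there are pins $(u_0,y)$ and $(x,v_0)$ with $u_0\in-J_1$ and $v_0\in J_4$. At a pin we have $P_M=P$, so a rectangle with a pin as a main corner has nonnegative $P$-volume. If $u>u_0$, remove $[u_0,u]\times[y,v]$ from the rectangle $[x,u]\times[y,v]$. This does not increase its volume, so $u$ can be replaced by $u_0$. In the same way, if $v>v_0$, then $v$ can be replaced by $v_0$. With $R=[x,u]\times[y,v]$, the equality $Q(z)=T_P(x,y;u,v)$ now reads
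\begin{equation}\label{eq:witness}
q(z)=p(u,v)-p(x,v)-p(u,y)-V_\Gamma(R).
\end{equation}

\smallskip
\emph{Step 3: we have $|u|<\min J_2$ and $v>\max J_3$.} Put $\alpha=|h(u)|$ and $\beta=h(v)$. Both numbers lie in $[0,2H]$. From $y$ to $v$ there are $\beta$ heavy steps and at most $5m$ light steps. From $x$ to $u$ there are $2H-\alpha$ heavy steps and at most $4m-1$ light steps. Hence
\[
p(x,v)\ge p(z)-\tfrac12\beta-5m,\qquad p(u,y)\ge p(z)-H+\tfrac12\alpha-4m+1 .
\]
By Lemma~\ref{lem:upper}, $p(u,v)<\frac12|\alpha-\beta|+1$. Inserting these bounds and $V_\Gamma(R)\ge0$ in \eqref{eq:witness} gives
\[
q(z)+2p(z)<\max\{\beta-\alpha,0\}+H+9m .
\]
By \eqref{eq:deep}, $\beta-\alpha>12m=H$. So $\alpha<H<\beta$, which is the claim. In particular, $R$ contains $c_1$.

\smallskip
\emph{Step 4: conclusion for $i=1$.} Let $u'$ be the line of $-J_1$ nearest to $u$, and let $v'$ be the line of $J_4$ nearest to $v$. Then $(u',v')\in B_2$. By Step 3, only heavy steps separate $(u,v)$ from $(u',v')$. There are $\alpha=2\Delta(u,y)$ of them in the first coordinate and $2H-\beta=2\Delta(x,v)$ in the second. Therefore
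\[
p(u,v)\le\mu_2+\Delta(u,y)+\Delta(x,v).
\]
Lemma~\ref{lem:kernel}(a) and (b) give $p(u,y)\ge\Delta(u,y)$. Since $xv<0$, Lemma~\ref{lem:kernel}(a) and (c) give $p(x,v)\ge\Delta(x,v)$. Now \eqref{eq:witness} yields $q(z)\le\mu_2-V_\Gamma(c_1)$, which proves \eqref{eq:cycle} for $i=1$.

\smallskip
\emph{Step 5: the other values of $i$.} A quarter turn of the whole matrix replaces a function $F$ by $F^\rho$, where $F^\rho(t,n-s)=t-F(s,t)$ in the coordinates of $L_n^2$. On the labels of the core it acts as $\rho$. It is a composition of a transposition and a reflection, so $(Q^\rho,P^\rho)$ is again self-dual. Apply the same formula to $\Gamma$ and to $P_0$. Then cell volumes are carried along, and the roles of $p$ and $q$ are exchanged.

Steps 1--4 used only the following facts: property (G1), the nonnegativity of $\Gamma$-volumes, the existence of pins in each row and column of each block $(\pm J_a)\times(\pm J_a)$, the vanishing of the corner blocks of $A_m$, the bound $|\Gamma-P_0|<1$ at the corners of the core, Lemmas~\ref{lem:upper} and~\ref{lem:kernel}, and our hypotheses on $(P,Q)$. All of these are preserved by the turn. For Lemma~\ref{lem:kernel}(c), note that $\rho$ changes the sign of $xy$. Turning the matrix so that $B_i$ takes the place of $B_1$ proves \eqref{eq:cycle} for $i=2,3,4$.
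\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Each round before the iteration stops increases the integer $\sum_{L_n^2}P_k$. The total increase is at most $\sum_{L_n^2}(M-W)=\binom{n+1}3$, which gives the upper bound.

For $A_m$, Lemma~\ref{lem:slow} shows that Proposition~\ref{prop:progress} applies whenever $(2k+1)\eps\le m$, that is, whenever $2k+1\le m^2(m+1)$. Since $m^2(m+1)$ is even,
\begin{equation}\label{eq:tau}
\tau(A_m)\ge\tfrac12m^2(m+1)>\tfrac12m^3 .
\end{equation}
For a given size $n\ge224$, take $m=\lfloor n/112\rfloor$ and enlarge $A_m$ by a direct sum with an identity matrix. This does not change $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $e_j=\|P_{j+1}-P_j\|_\infty$. We first show that $e_{j+1}\le e_j$. If $(u,v)$ attains the maximum defining $Q_j(x,y)$, then $P_j\le P_{j+1}$ gives
\[
Q_j(x,y)-Q_{j+1}(x,y)\le T_{P_j}(x,y;u,v)-T_{P_{j+1}}(x,y;u,v)\le P_{j+1}(u,v)-P_j(u,v)\le e_j .
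\]
If $(u,v)$ attains the minimum defining $P_{j+1}(x,y)$, then $Q_{j+1}\le Q_j$ gives in the same way
\[
P_{j+2}(x,y)-P_{j+1}(x,y)\le Q_j(u,v)-Q_{j+1}(u,v)\le e_j .
\]

The function $P_{j+1}-P_j$ is nonnegative, is $1$-Lipschitz in each variable, and vanishes on the boundary. If it attains its maximum at $z_0$, it therefore dominates the pyramid $\max\{0,e_j-\|z-z_0\|_1\}$, whose base lies in the unit square. So its integral is at least $\frac23e_j^3$. Summing over $j\le k$, we obtain
\[
\tfrac23(k+1)e_k^3\le\int_{[0,1]^2}(P_{k+1}-P_0)\le\int_{[0,1]^2}(M-W)=\tfrac16 .
\]
This is the upper bound.

For the lower bound, take $m=\lceil(2k+2)^{1/3}\rceil$, so that $2\le m\le2(k+1)^{1/3}$. By \eqref{eq:tau}, $\tau(A_m)>k$. Hence the discrete iterates $P_k$ and $P_{k+1}$ differ by at least $1$ at some grid point. Extend $Q(A_m)$ to the full domain, for instance bilinearly, and scale it to the unit square. By Lemma~\ref{lem:restrict}, the resulting quasi-copula has
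\[
e_k\ge\frac1{112m}\ge\frac1{224}\,(k+1)^{-1/3}. \qedhere
\]
\end{proof}

\section{Conclusion}

The three ways of iterating defect transformations have three different worst-case behaviors on the unit square. The main and the opposite transformation reduce the defect to at most $1/(k+3)$ in $k$ steps, and dense ASMs are extremal. The directional transformations admit no uniform decay. The alternating iteration has the intermediate rate $k^{-1/3}$. On ASMs, any single transformation stops after linearly many steps, while the alternating iteration may need cubically many rounds.

Several finer questions remain open. We do not know whether $F_n^{n-1}$ is the only $n\times n$ ASM that needs $n-2$ main transformations. The bounds in Proposition~\ref{prop:dir} differ by a factor of about two, and we have not tried to optimize the constants in Theorems~\ref{thm:cubic} and~\ref{thm:rate}. Finally, our extremal examples depend on $k$. It would be interesting to know whether the series $\sum_k\dfc(Q^{(k)})$ along the main iteration converges for every fixed quasi-copula $Q$.

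\end{document}
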